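# A SHORT PROOF THAT PRIMITIVE SETS APPROXIMATE THE OPTIMAL SOLUTION OF A CONCAVE PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

## Introduction

Scarf [10] proved a combinatorial theorem on primitive sets and feasible bases, and Hansen [4] applied it to smooth concave programming problems having a bounded feasible region and a strictly feasible point. Hansen's result has two parts. Each of his grids contains a primitive set whose columns form a feasible basis (his Theorem 2, for whose proof he refers to earlier papers). As the grid is refined, a subsequence of these bases yields in the limit a solution of the Kuhn-Tucker conditions. The object of this paper is to give a short proof of both parts, with no additional hypotheses, using only linear algebra and calculus.

The direct proofs of Scarf's theorem known to me, such as those in [1], [5] and [10], rest on his replacement lemma: apart from a boundary case, an element removed from a primitive set can be replaced in exactly one way. This requires an analysis of cases (see [5, Lemmas 2.3–2.5 and Theorem 2.6]). It is followed by a path argument of the kind introduced by Lemke and Howson [7], or by a parity count. The recent formal proof of the colouring version by Lyu and Li [8] takes the same route. Király and Pap [6] instead deduce the theorem from Sperner's lemma.

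The proof below needs no replacement lemma, no path and no form of Sperner's or Brouwer's theorem. It uses a single extremal choice, and asks of the orderings only that they be irreflexive and transitive. Hansen's explicit description of the primitive sets of the grid (his Theorem 1) is also avoided, its place being taken by one comparison of neighbouring vectors.

Several ideas are borrowed. The slack vectors, the perturbation and the fact that feasible bases occur in pairs are all in Scarf's argument. Ivanov [5] treats the theorem by chains modulo 2, starting from the replacement lemma. Our exchange step is modelled on the insertion of a point into a Delaunay triangulation by Bowyer [3] and Watson [11]. Its closest topological relative is the contractibility of the Scarf and Buchberger complexes of a monomial ideal, proved by Bayer, Peeva and Sturmfels [2] and by Olteanu and Welker [9]; the latter also form a cone over a dominating element. The use of the strictly feasible point is Hansen's. We make it before passing to the limit, and so obtain error bounds as well.

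## Primitive Sets and Feasible Bases

Let $n\ge2$, and let $X$ be a finite set with $n$ irreflexive and transitive relations $<_1,\dots,<_n$. An *$r$-set* is a subset of $X$ with $r$ elements. We write $T+v$ for $T\cup\{v\}$ and $T-v$ for $T\setminus\{v\}$.

**Definition:** An element $v$ *dominates* a set $T$ if for each $i$ there is a $t\in T$ with $t<_i v$. An $n$-set is *primitive* in $X$ if no element of $X$ dominates it.

For linear orderings this is the usual definition: no element exceeds the minimum of the set in every ordering. We shall use three properties.

(a) If $v$ dominates $T$, it dominates every set containing $T$.

(b) If $v$ dominates $T$, it dominates $T-v$.

(c) If $v$ dominates $T$ and $w$ dominates $T+v$, then $w$ dominates $T$.

The first is immediate, the second follows from irreflexivity, and the third from transitivity.

Let $A$ be a matrix with $n$ rows and one column for each element of $X$. An $n$-set is a *feasible basis* for $Ax=b$ if its columns are linearly independent and $b$ is a non-negative combination of them. The unit vectors are denoted by $e_1,\dots,e_n$.

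**Theorem 1** (Scarf). *Let $b\ge0$, and let the set of non-negative solutions of $Ax=b$ be bounded. Suppose that some $n$-set $S$ has the columns $e_1,\dots,e_n$, and that no $(n-1)$-subset of $S$ is dominated by an element of $X$. Then some primitive set is a feasible basis.*

**Proof.** We begin with the customary preparation from linear programming. Since the set of non-negative solutions is non-empty and bounded, $Ad=0$ has no non-negative solution other than $0$. Boundedness therefore holds for every right hand side.

Replace $b$ by $b+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ with $\varepsilon>0$ small. Then $S$ stays feasible, and an infeasible basis keeps a negative weight, so it suffices to treat the new $b$. This vector is not in the span of fewer than $n$ columns, because a non-zero polynomial in $\varepsilon$ has finitely many roots. It follows that

$$\text{every }(n+1)\text{-set contains either no feasible basis or exactly two.}\tag{1}$$

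Indeed, if the set contains one, the solutions of $Ax=b$ using only its $n+1$ columns form a line. The weights of the basis are positive, so the line has a point at which all $n+1$ weights are positive. The non-negative solutions thus form a bounded segment on which a weight vanishes only at the two ends. By the choice of $b$, exactly one weight vanishes at each end and the other $n$ columns are independent. This gives (1).

Now call a family $F$ of $n$-sets *admissible* if

(I) an odd number of its members are feasible bases, and

(II) every dominated $(n-1)$-set lies in an even number of its members.

The family $\{S\}$ is admissible. Choose an admissible $F$ for which as few elements as possible dominate a member of $F$. If no element does so, all members are primitive and (I) proves the theorem.

Suppose then that $v$ dominates a member of $F$. For each $P\in F$ which is dominated by $v$ and does not contain $v$, *switch* all the $n$-subsets of $P+v$: remove those which are at that moment in the family, and insert the others. Each such operation preserves (I), by (1). It preserves (II), since an $(n-1)$-set lies in none or two of the $n$-subsets of $P+v$. The resulting family $F'$ is therefore admissible.

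An element which dominates a subset of such a $P+v$ already dominates $P$, by (a) and (c). Hence every element dominating a member of $F'$ dominates a member of $F$. We reach a contradiction by showing that $v$ dominates no member of $F'$.

The only $n$-subset of $P+v$ which omits $v$ is $P$ itself, and this has been removed. So every member of $F'$ dominated by $v$ contains $v$. Let $Q$ be such a member. By (b), $v$ dominates $Q-v$, and by (II), $Q-v$ lies in a second member $Q'$ of $F'$. By (a), $v$ dominates $Q'$, so $Q'$ contains $v$. But then $Q'=Q$, which is absurd. ∎

We now turn to the grid. Let $D$ be a positive integer, and let $\Pi$ consist of the integer vectors $v=(v_1,\dots,v_n)$ with

$$-1\le v_i\le D+1,\qquad \sum_i v_i=D.$$

These are the numerators of the vectors in [4]. For any two integer vectors let $v<_i w$ mean that $(v_i,\dots,v_n,v_1,\dots,v_{i-1})$ lexicographically precedes $(w_i,\dots,w_n,w_1,\dots,w_{i-1})$. Columns are said to obey the *boundary rule* if a vector whose first negative coordinate is the $p$th has the column $e_p$.

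**Lemma.** *Let $P$ be a set of $n$ integer vectors, each with coordinate sum $D$, whose columns are independent and obey the boundary rule. If no vector of $\Pi$ dominates $P$, then $P$ contains a non-negative vector, and every non-negative $v\in P$ satisfies*

$$w_i\ge v_i-1\qquad\text{for all }w\in P\text{ and all }i.\tag{2}$$

**Proof.** If $P$ had no non-negative vector, its columns would be $e_1,\dots,e_n$. Each coordinate would then be negative for some member of $P$, and $(D,0,\dots,0)$ would dominate $P$.

Given a non-negative $v\in P$, put $v'=v+e_{i-1}-e_i$, where $e_0=e_n$. Then $v'\in\Pi$. Every ordering except the $i$th reads coordinate $i-1$ before coordinate $i$, and so places $v'$ above $v$. If $w_i<v_i-1$, the $i$th ordering places $v'$ above $w$, and $v'$ dominates $P$. ∎

The combinatorial part of Hansen's result follows.

**Theorem 2.** *Let the columns of $A$ be indexed by $\Pi$ and obey the boundary rule. Let $b\ge0$, and let the set of non-negative solutions of $Ax=b$ be bounded. Then some primitive set in $\Pi$ is a feasible basis.*

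**Proof.** Let $s^i$ have all coordinates equal to $D+2$ except the $i$th, which is $D-(n-1)(D+2)\le-2$. Put $S=\{s^1,\dots,s^n\}$ and $X=\Pi\cup S$, and give $s^i$ the column $e_i$. Boundedness is preserved, since $e_i$ is already the column of a vector of $\Pi$ with $-1$ in place $i$, $D+1$ in another place, and zeros elsewhere.

No vector of $\Pi$ dominates $S-s^i$, its $i$th coordinate being less than $D+2$. No $s^j$ dominates any subset of $X$, since it is the least element in the $j$th ordering. Theorem 1 therefore gives a feasible basis $P$ which is primitive in $X$. By the Lemma, all coordinates of its members are at least $-1$. Hence $P\subseteq\Pi$, and $P$ is primitive in $\Pi$. ∎

## The Concave Programming Problem

The problem to be solved is

$$\max g(z)\quad\text{subject to}\quad f_k(z)\le0\ \ (k=1,\dots,m),\qquad z\ge0.$$

Here $g$ is concave and the $f_k$ are convex. All are continuously differentiable, and none depends on the dummy variable $z_1$. For a given $q>0$ let $Z$ be the simplex of non-negative vectors with coordinate sum $q$. We assume that

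(A) every feasible point of $Z$ has $z_1>0$;

(B) there are $z^0\in Z$ and $\gamma>0$ with $f_k(z^0)\le-\gamma$ for $k=1,\dots,m$.

These are the assumptions of [4], except that second derivatives are not required.

Write

$$h(z,\lambda)=\nabla g(z)-\sum_{k=1}^m\lambda_k\nabla f_k(z).$$

The Kuhn-Tucker conditions on a non-negative pair $(z^*,\lambda^*)$ are

$$\begin{aligned}h_i(z^*,\lambda^*)&\le0,&&\text{with equality if }z_i^*>0,\\ f_k(z^*)&\le0,&&\text{with equality if }\lambda_k^*>0.\end{aligned}\tag{3}$$

They imply that $z^*$ is optimal, since for every feasible $z$ concavity gives

$$g(z)\le g(z)-\sum_k\lambda_k^*f_k(z)\le g(z^*)+h(z^*,\lambda^*)\cdot(z-z^*)\le g(z^*).$$

The degree of approximation will be expressed by the following quantities. Distance is measured by the largest difference of coordinates. Let $L$ bound the sum of the absolute values of the partial derivatives on $Z$, for each of $g,f_1,\dots,f_m$, and put

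$$\Lambda=2Lq/\gamma.$$

Let $\omega(\delta)$ be the largest change in any of these partial derivatives between points of $Z$ at distance at most $\delta$. By uniform continuity, $\omega(\delta)\to0$ as $\delta\to0$.

## The Approximation of the Optimal Solution by a Primitive Set

Put $\delta=q/D$ and $b=\mathbf 1=(1,\dots,1)$. Hansen assigns a column to each $v\in\Pi$ according to three cases.

*Case 1.* If $v$ has a negative coordinate, the boundary rule applies.

*Case 2.* If $v\ge0$ and the first constraint violated by $\delta v$ is the $k$th, the column is $\mathbf 1-\nabla f_k(\delta v)$.

*Case 3.* If $v\ge0$ and $\delta v$ is feasible, the column is $\mathbf 1+\nabla g(\delta v)$.

We write $f_0=-g$, so that the column in Case 3 has the form of Case 2 with $k=0$.

The first entry of a column is $1$ in Cases 2 and 3, and is non-negative in Case 1. In a non-negative solution of $Ax=\mathbf 1$ the columns of Cases 2 and 3 therefore have total weight at most $1$, and the equations then bound the weights of the unit columns. Thus, for every $D$, Theorem 2 supplies a primitive set which is a feasible basis.

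Let $P$ be any such set. Denote its non-negative members, multiplied by $\delta$, by $z^1,\dots,z^r\in Z$; by the Lemma, $r\ge1$. Let $\mathbf 1-\nabla f_{k(j)}(z^j)$ be the column of $z^j$ and $x_j$ its weight. Let $u_i$ be the weight of the member in Case 1 with column $e_i$, or $0$ if there is none. Then

$$u+\sum_j x_j\bigl(\mathbf 1-\nabla f_{k(j)}(z^j)\bigr)=\mathbf 1.\tag{4}$$

For $k=0,\dots,m$ let $t_k$ be the sum of the $x_j$ with $k(j)=k$.

**Theorem 3.** *Under the assumptions of the preceding section, let $D\ge\Lambda$. Then $t_0>0$, so that some $z^j$ is feasible, and $t_0+\dots+t_m=1$. Let $\hat z$ be any feasible convex combination of $z^1,\dots,z^r$, let $\hat\lambda_k=t_k/t_0$ for $k=1,\dots,m$, and put $\eta=(1+\Lambda)\,\omega(\delta)$. Then $\sum_k\hat\lambda_k\le\Lambda$ and*

$$\begin{aligned}h_i(\hat z,\hat\lambda)&\le\eta,&&\text{with }h_i(\hat z,\hat\lambda)\ge-\eta\text{ if }\hat z_i>0,\\ f_k(\hat z)&\le0,&&\text{with }f_k(\hat z)\ge-L\delta\text{ if }\hat\lambda_k>0.\end{aligned}\tag{5}$$

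*As $D\to\infty$ the pairs $(\hat z,\hat\lambda)$ have a convergent subsequence. The limit $(z^*,\lambda^*)$ of every such subsequence satisfies the Kuhn-Tucker conditions, so that $z^*$ is optimal.*

**Proof.** By (2), the $z^j$ are within $\delta$ of one another. If $u_i>0$, some member of $P$ has $i$th coordinate $-1$, so (2) also gives

$$u_i>0\quad\text{implies}\quad z_i^j=0\ \text{ for }j=1,\dots,r.\tag{6}$$

In particular the $x_j$ are not all zero, for otherwise $u=\mathbf 1$ and $z^1=0$.

The first row of (4) reads $u_1+\sum_jx_j=1$. Subtracting it from every row, we obtain

$$\sum_jx_j\nabla f_{k(j)}(z^j)=u-u_1\mathbf 1.\tag{7}$$

Take the scalar product of (7) with $z^0-z^1$, whose coordinates sum to zero. By (6), the right hand side becomes $u\cdot z^0\ge0$. On the left, the coefficient of $x_j$ is at most $Lq$ if $k(j)=0$. If $k(j)=k\ge1$, then $f_k(z^j)>0$, and by convexity the coefficient is

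$$\nabla f_k(z^j)\cdot(z^0-z^j)+\nabla f_k(z^j)\cdot(z^j-z^1)\le f_k(z^0)-f_k(z^j)+L\delta\le-\gamma/2,$$

since $D\ge\Lambda$ means $L\delta\le\gamma/2$. Consequently

$$t_1+\dots+t_m\le\Lambda t_0.$$

The $t_k$ are not all zero, so $t_0>0$ and $\sum_k\hat\lambda_k\le\Lambda$. Some $z^j$ is therefore feasible. Its first coordinate is positive by (A), and (6) gives $u_1=0$. Hence $t_0+\dots+t_m=1$.

Now divide (7) by $t_0$ and replace each $z^j$ by $\hat z$, which is within $\delta$ of it. The result is

$$\bigl|h_i(\hat z,\hat\lambda)+u_i/t_0\bigr|\le\eta.$$

This gives the first line of (5), because $u_i\ge0$ and, by (6), $u_i=0$ when $\hat z_i>0$. If $\hat\lambda_k>0$, then $f_k(z^j)>0$ for some $j$, whence $f_k(\hat z)\ge-L\delta$. This gives the second line.

Finally, the pairs $(\hat z,\hat\lambda)$ are bounded, and $\eta$ and $\delta$ tend to zero. A coordinate which is positive in the limit of a subsequence is eventually positive along it, so (5) passes into (3). ∎

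## A Numerical Example

A small case shows how the switching in the proof of Theorem 1 works. Take $n=3$ and $D=3$, so that

$$s^1=(-7,5,5),\qquad s^2=(5,-7,5),\qquad s^3=(5,5,-7).$$

Let $b=(1,1,1)$, let $v=(1,1,1)$ have the column $(1,2,3)$, and let $w=(2,0,1)$ have the column $(1,3,2)$. We start from $\{S\}$ and switch first for $v$ and then for $w$. Feasible bases are marked by an asterisk.

| Stage | Members of the family |
|---|---|
| Start | $\{s^1,s^2,s^3\}^*$ |
| After $v$ | $\{v,s^2,s^3\},\ \{s^1,v,s^3\},\ \{s^1,s^2,v\}^*$ |
| After $w$ | $\{w,s^2,s^3\},\ \{v,w,s^3\},\ \{s^1,v,s^3\},\ \{s^1,s^2,w\},\ \{s^1,v,w\}^*$ |

The vector $w$ dominates the first and third sets of the middle row. It also dominates $\{v,w,s^2\}$, but this set is switched twice and does not survive. Neither $v$ nor $w$ dominates a set in the last row, and neither can do so at a later stage.

*Some remarks on computation.* Continuing in this way, one finds a primitive set which is a feasible basis after treating each element of $X$ at most once. The proof is thus constructive. The families may be very large, however, and the construction is not proposed as a practical substitute for the pivoting algorithm used in [4]. Theorem 3 holds for every primitive set which is a feasible basis, and so applies to the output of that algorithm as well.
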